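# The Optimal Loss of Search in Random Trees with Transition Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that searches in an imperfect model loses reward because its search is finite and because some predicted transitions are wrong. We determine the smallest possible loss in the classical random-tree model of search. Rewards are bounded and independent across states, and a wrong transition leads to an independent state. Each transition carries a calibrated probability of being wrong, called its uncertainty. As the error rate $\varepsilon$ tends to zero and the budget $N$ per move tends to infinity, the optimal loss per move is asymptotic to the lowest eigenvalue of an explicit one-dimensional operator. This holds uniformly over all laws of the uncertainty, under a mild condition on the largest reward. The lower bound covers every search algorithm, and a depth-first search attains it. With an unlimited budget, the optimal loss has order $\varepsilon^{2/3}$ if only the error rate is known, and order $\varepsilon$ if the wrong transitions are known. The formula also shows how precise an error detector must be, and gives an exact threshold beyond which pruning suspect transitions stops being optimal.

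## 1 Introduction

Lookahead search is usually analyzed with a perfect simulator. Kohankhaki et al. (2024) study Monte Carlo Tree Search (MCTS) with a fixed simulator that is sometimes wrong. Their Uncertainty Adapted MCTS (UA-MCTS) learns one number per transition and steers the search away from transitions where that number is large. It recovers much of the lost performance in their experiments. Their theory treats a corrupted bandit and the completeness of the selection rule.

That work raises several quantitative questions. How does the loss grow with the error rate? Why does the precision of the learned uncertainty matter so much? When is knowing where the model is wrong as good as correcting it? Should suspect transitions be discouraged, as in UA-MCTS, or excluded, as in CMAX (Vemula et al. 2020)?

We answer these questions for trees with independent random rewards, the standard average-case model of search (Karp and Pearl 1983). Our main result is an asymptotically exact formula for the best achievable loss, as a function of the search budget and the whole law of the uncertainty. Sharp results were available for search without model errors and for some optimization problems without a budget. To our knowledge, none treats search with uncertainty that varies between transitions.

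We first state the formula and prove that no agent does better. We then give Uncertainty Adapted Depth-First Search (UA-DFS), which matches it. Finally, we evaluate the formula in scenarios corresponding to the questions above.

## 2 Background

### 2.1 The Imperfect Model Problem Setting

There are $b\ge2$ actions. Each state-action pair has a *predicted successor* $\hat M(s,a)$ and an *alternative successor* $\bar M(s,a)$. All successors are distinct, so the states form a tree rooted at the start state.

Each state carries an independent copy of a random vector $(R_a,U_a)_{a\le b}$ of rewards and *uncertainties*, with $U_a\in[0,1]$. The entries of this vector may depend on each other arbitrarily. Each pair $(s,a)$ also has an independent hidden variable $\omega(s,a)$, uniform on $[0,1)$. The real transition is

$$M(s,a)=\begin{cases}\bar M(s,a)&\text{if }\omega(s,a)<U(s,a),\\ \hat M(s,a)&\text{otherwise.}\end{cases}$$

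Thus the model and the environment are deterministic and share their rewards, and $U(s,a)$ is the probability that the model is wrong at $(s,a)$. A constant $U$ reveals only the error rate. A $\{0,1\}$-valued $U$ identifies every error, as in the offline scenario of Kohankhaki et al.

*Expanding* a state reveals its rewards, uncertainties and predicted successors. An agent may expand any *known* state, meaning one that it has occupied or obtained from an earlier expansion. Executing an action reveals its reward and the real successor. An agent with *budget* $N\in\{2,3,\dots,\infty\}$ makes at most $Nt$ expansions before its $t$-th move. It may randomize, remember everything, and know all the laws involved. MCTS and UA-MCTS are such agents when every simulated step counts as an expansion.

### 2.2 Search in Random Trees

We assume throughout that rewards are bounded, with essential supremum $r_{\max}$, and that

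$$\mathbb E\,\#\{a:R_a=r_{\max}\}<1.$$

Every bounded continuous reward law qualifies.

Let $\kappa(t)=\ln\mathbb E\sum_a e^{tR_a}$. The function $t\kappa'(t)-\kappa(t)$ equals $-\ln b$ at zero and is positive for large $t$, so it has a root $\theta>0$. The number $v=\kappa(\theta)/\theta$ is the limiting reward per step of the best path in an error-free tree (Biggins 1976).

Define the *cost* $X_a=\theta(v-R_a)$, and fix $B$ with $|X_a|\le B$. The *loss* of an agent is

$$\liminf_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}X(s_t,a_t).$$

This is $\theta$ times its shortfall from $v$ per move. We write $\mathrm{Loss}^*$ for the infimum over agents with budget $N$.

The choice of $\theta$ makes

$$\tilde{\mathbb E}f(X,U):=\mathbb E\sum_a e^{-X_a}f(X_a,U_a)$$

a probability law with $\tilde{\mathbb E}X=0$. Put $\sigma^2=\tilde{\mathbb E}X^2>0$ and $\varepsilon=\tilde{\mathbb E}U$. If the uncertainties are identically distributed and independent of the rewards, then $U$ keeps its own law under $\tilde{\mathbb E}$, and $\varepsilon$ is the error rate.

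## 3 Uncertainty Adapted Loss

Define

$$W(x)=\tilde{\mathbb E}\big[1-e^{-xU}\big],\qquad 
\Lambda=\inf_\phi\frac{\int_0^{\ln N}\big(\frac{\sigma^2}{2}\phi'^2+W\phi^2\big)\,dx}{\int_0^{\ln N}\phi^2\,dx}.$$

The infimum is over nonzero Lipschitz functions of bounded support that vanish at the endpoints. So $\Lambda$ is the bottom of the Dirichlet spectrum of $-\frac{\sigma^2}{2}\frac{d^2}{dx^2}+W$ on $(0,\ln N)$.

**Theorem 1.** *Fix $b$ and a reward law as in Section 2.2. For every $\delta>0$ there is $\Lambda_0>0$ with the following property. For every joint law of rewards and uncertainties with this reward law, and every budget, if $0<\Lambda\le\Lambda_0$ then*

$$(1-\delta)\Lambda\le\mathrm{Loss}^*\le(1+\delta)\Lambda.$$

Appendix A gives the elementary estimate

$$\Lambda\le\inf_{0<x\le\ln N}\Big\{W(x)+\frac{\pi^2\sigma^2}{2x^2}\Big\}\le3\Lambda. \tag{1}$$

Since $W(x)\le\varepsilon x$, we have $\Lambda\to0$ whenever $\varepsilon\to0$ and $N\to\infty$, at any relative speed.

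Informally, search profits by accepting a debt $x$ now in exchange for rewards it has seen deeper in the tree. A budget $N$ can find repayment for debts up to about $\ln N$, and the derivative term is the price of confining the debt. A model error forfeits the repayment, so a transition of uncertainty $U$ has expected extra cost $xU$. The resulting weight $e^{-xU}$ has the form of the softmax weights in UA-MCTS, with the debt as inverse temperature.

Theorem 1 follows from Theorems 2 and 3 below. For these we fix $\delta\in(0,1/8)$ and a sufficiently small $\alpha=\alpha(\delta)>0$, and we put

$$\ell=\sigma/\sqrt{2\Lambda}.$$

In their proofs, $O(\cdot)$ and $o(\cdot)$ refer to $\Lambda\to0$ and depend only on $\delta$, $b$ and the reward law. Since $W\ge0$, we always have $\ln N\ge\pi\ell$.

### 3.1 Lower Bound

Fix $T$, and let $\lambda=(1-4\delta)\Lambda$ and $L=(1+\alpha)\ln N$. Set $Y(s)=0$ at depth $T$. At smaller depths, set

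$$Z(s)=\max_a\Big\{\lambda-X(s,a)+(1-U(s,a))\,Y(\hat M(s,a))+2U(s,a)\Big\},$$

$$Y(s)=Z(s)\,\mathbf 1\{0\le Z(s)\le L\}.$$

Call $s$ *exceptional* if $Z(s)>L$. When $N=\infty$, no state is exceptional.

**Lemma 1.** *For small $\Lambda$, every state $s$ of depth less than $T$ satisfies $\mathbb EY(s)\le2$ and is exceptional with probability at most $N^{-1-\alpha/2}$.* (Proof in Appendix B.)

**Theorem 2.** *For small $\Lambda>0$, every agent with budget $N$ has loss at least $(1-5\delta)\Lambda$.*

*Proof.* Before executing $(s,a)$, the agent has seen neither $\omega(s,a)$ nor any data in the subtree of $\bar M(s,a)$. These are also independent of the data at $s$ and in the subtree of $\hat M(s,a)$. Averaging over them and using $\mathbb EY\le2$ gives

$$\mathbb E\big[\lambda-X(s_t,a_t)+Y(s_{t+1})\big]\le\mathbb EZ(s_t)\le\mathbb EY(s_t)+(L+B+3)\Pr(s_t\text{ is exceptional}).$$

The last term is absent when $N=\infty$.

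Whether a state ever becomes known does not depend on the data in its own subtree. Whether it is exceptional depends only on those data. At most $1+T+bNT\le2bNT$ states become known during $T$ moves. The expected number of known exceptional states is therefore at most $2bTN^{-\alpha/2}$. Summing over $t$ yields

$$\lambda T-\mathbb E\sum_{t<T}X(s_t,a_t)\le2+2bT(L+B+3)N^{-\alpha/2}.$$

The last term is $o(\Lambda)T$, because $\Lambda\ge\pi^2\sigma^2/(2\ln^2N)$. ∎

## 4 Uncertainty Adapted Depth-First Search (UA-DFS)

UA-DFS has a target loss $\lambda$, an initial debt $x_0$, a debt limit $K$ and a depth $n$:

$$\lambda=(1+\delta)\Lambda,\qquad x_0=\frac{\alpha\ell}{2},\qquad K=(1-\alpha)\min\Big\{\ln N,\frac{2\pi\ell}{\sqrt\delta}\Big\},\qquad n=\lceil\ell^4\rceil.$$

### 4.1 UA-Expansion

A node with debt $x$ gives its child along a transition $(X,U)$ the debt

$$x'=\frac{x+X-\lambda}{1-U}, \tag{2}$$

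with $x'=+\infty$ if $U=1$. The numerator adds the cost in excess of the target. The denominator accounts for the fact that the child's subtree can repay the debt only if the transition is correct. This is the only place where the search uses an observed uncertainty.

### 4.2 UA-Selection

Nodes are visited depth first, and a node is abandoned if its debt exceeds $K$. The search starts at the current real state with debt $x_0$. It is aborted if it would need more than $N$ expansions.

**Algorithm 1: UA-DFS**

```
function SEARCH(s, x, depth)
    if x > K then return FAIL
    if depth = n then return the empty plan
    expand s
    for a = 1, ..., b do
        x' ← (x + X(s,a) − λ) / (1 − U(s,a))
        plan ← SEARCH(M̂(s,a), x', depth + 1)
        if plan ≠ FAIL then return (a, plan)
    return FAIL
```

**Lemma 2.** *With probability $1-o(1)$, the search returns a plan of length $n$ within $N$ expansions.* (Proof in Appendix C.)

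### 4.3 Execution

If the search fails or is aborted, the plan follows action 1 up to the first unexpanded node. In all cases, the agent executes its plan until the plan ends or a transition proves wrong. It then searches again. We call this cycle a *block*.

**Theorem 3.** *For small $\Lambda>0$, UA-DFS respects the budget $N$ and has loss at most $(1+2\delta)\Lambda$.*

*Proof.* A block uses at most $N$ expansions and makes between $1$ and $n$ moves. It ends at a state whose subtree is entirely unobserved, so the blocks are independent and identically distributed.

Condition on a plan with transitions $(X_i,U_i)_{i\le k}$ and debts $x_i$. Let $P_i=\prod_{j\le i}(1-U_j)$, so that move $i$ is executed with probability $P_{i-1}$. By (2), $P_ix_i=P_{i-1}(x_{i-1}+X_i-\lambda)$ for $i<k$. Hence

$$\sum_{i=1}^kP_{i-1}(X_i-\lambda)=P_{k-1}(x_{k-1}+X_k-\lambda)-x_0\le P_{k-1}(K+B)-x_0.$$

Let $\tau$ be the length of the block. After a successful search, $k=n$ and $P_{n-1}\le\mathbb E[\tau\mid\text{plan}]/n$. The expected cost of a block is therefore at most

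$$\Big(\lambda+\frac{K+B}{n}\Big)\mathbb E\tau+(K+B)\Pr(\text{no success})-x_0.$$

Since $K=O(\ell)$, Lemma 2 makes the sum of the last two terms negative. Also, $(K+B)/n=o(\Lambda)$. The renewal-reward theorem completes the proof. ∎

## 5 Scenarios

In this section the uncertainties are identically distributed and independent of the rewards. Proofs are in Appendix D.

Let $A(\eta,N)$ be the value of $\Lambda$ when $W(x)$ is replaced by $\eta x$. Its extreme cases are

$$S:=A(0,N)=\frac{\pi^2\sigma^2}{2\ln^2N},\qquad A(\eta,\infty)=c_0\eta^{2/3},\qquad c_0=z_1\Big(\frac{\sigma^2}{2}\Big)^{1/3},$$

where $-z_1=-2.338\ldots$ is the largest zero of the Airy function.

Consider a detector that flags a fraction $p$ of the transitions. A flagged transition is wrong with probability $u$, and an unflagged one with probability $\eta$.

**Corollary 1.** *If $p/u^2\to0$, $\eta\to0$ and $N\to\infty$, with $p+A(\eta,N)>0$, then*

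$$\mathrm{Loss}^*\sim p+A(\eta,N).$$

### 5.1 True and Corrupted Models

Corollary 1 gives the following leading terms as $\varepsilon\to0$ and $N\to\infty$ through finite values.

| Agent has | $\ln N\ll\varepsilon^{-1/3}$ | $\varepsilon^{-1/3}\ll\ln N\ll\varepsilon^{-1/2}$ | $\ln N\gg\varepsilon^{-1/2}$ |
|---|---|---|---|
| The true model | $S$ | $S$ | $S$ |
| $\hat M$ and exact uncertainty | $S$ | $S$ | $\varepsilon$ |
| $\hat M$ and the error rate | $S$ | $c_0\varepsilon^{2/3}$ | $c_0\varepsilon^{2/3}$ |

At small budgets, errors do not affect the leading term. At intermediate budgets, locating the errors is as good as having the true model. At large budgets, only a better model reduces the leading term further.

An agent that simply trusts the model does worse than the last row. Let the *trusting agent of depth $d$* find the cheapest predicted path of length $d$, follow it until it ends or proves wrong, and repeat.

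**Proposition 1.** *Suppose the rewards are i.i.d. and continuous, and $U\equiv\varepsilon$. There is $c>0$ such that, for all small $\varepsilon>0$, the loss of the trusting agent has lower limit at least $c\sqrt\varepsilon$ as $d\to\infty$.*

### 5.2 Learning the Uncertainty vs. Learning the Transition Function

Suppose a detector raises no false alarms and misses a fraction $m$ of the errors. With an unlimited budget, Corollary 1 gives

$$\mathrm{Loss}^*\sim(1-m)\varepsilon+c_0(m\varepsilon)^{2/3}.$$

Any fixed positive miss rate leaves the exponent at $2/3$. A loss of order $\varepsilon$ requires $m=O(\sqrt\varepsilon)$. This is consistent with the sensitivity to precision reported by Kohankhaki et al.

Now suppose the detected transitions are corrected instead of flagged. This removes only the first term, which is negligible when $m\gg\sqrt\varepsilon$. In that range, learning the correct successors adds nothing at leading order.

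### 5.3 Pruning vs. Discouraging Uncertain Transitions

Suppose a fraction $p$ of the transitions is suspect. Each suspect transition is wrong with probability $u$, and the others are correct. *Pruning* means running UA-DFS as if $u=1$. Let $J_\nu$ be the Bessel function of order $\nu$, and let $j_\nu$ be its first positive zero.

**Corollary 2.** *Let $N=\infty$, and let $p\to0$ with $\zeta=\sqrt{8p}/(\sigma u)$ fixed. Pruning, with $\delta\to0$ slowly enough, has loss $(1+o(1))p$. The optimal loss satisfies*

$$\frac{\mathrm{Loss}^*}{p}\to\begin{cases}1&\text{if }\zeta\le j_0=2.404\ldots,\\ 1-\nu^2/\zeta^2&\text{if }\zeta=j_\nu\text{ with }\nu>0.\end{cases}$$

Pruning is therefore asymptotically optimal exactly when $u\ge\sqrt{8p}/(j_0\sigma)$.

## 6 Related Work

Karp and Pearl (1983), Aldous (1992) and Pemantle (2009) study search in random trees without model errors. Depth-first search under a barrier comes from this line of work. So does the idea of counting rare subtrees in a lower bound, which is also used by Addario-Berry and Maillard (2020). The term $S$ is the correction predicted by Brunet and Derrida (1997) and proved for populations of size $N$ by Bérard and Gouéré (2010). For Bernoulli rewards, a matching bound for all algorithms follows from Pemantle (2009) and Gantert, Hu, and Shi (2011). We do not claim the error-free law as new. Our use of sub- and supersolutions follows Bérard and Gouéré (2011).

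Constant uncertainty with an unlimited budget is a discounted optimization problem. Its exponent and Airy constant are those known for branching processes with decreasing variance (Fang and Zeitouni 2012; Mallein 2015; Maillard and Zeitouni 2016). In those processes the scale of a reward depends only on its depth. Here it depends on the path, and the search is limited. The potential $W$, the rule (2) and the joint law in Theorem 1 are the new contributions.

In planning, Jiang et al. (2015) show that an inaccurate model can favor a smaller discount factor, and Abbas et al. (2020) weight rollouts by uncertainty. Jiang (2018) and Vemula et al. (2020) give guarantees for agents that avoid transitions found to be wrong. Dam et al. (2026) analyze MCTS with given ambiguity sets. These works do not determine the optimal loss for a given search budget and quality of uncertainty.

## 7 Conclusion and Future Work

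In random trees with calibrated uncertainty, one eigenvalue determines the optimal loss for small error rates and large budgets. UA-DFS attains it. For uncertainty independent of the rewards, the formula shows that: 1) locating errors changes the leading term only once $\ln N$ reaches order $\varepsilon^{-1/3}$; 2) with an unlimited budget, missed errors cost a $2/3$ power of their rate, while detected errors cost linearly; 3) hard pruning of equally suspect transitions is optimal up to an exact threshold.

The results are average-case and asymptotic. They bound UA-MCTS from below but do not show that it is optimal. Future directions include transpositions, heuristic evaluation functions, miscalibrated uncertainty, and errors whose real successor resembles the predicted one.

## References

Abbas, Z.; Sokota, S.; Talvitie, E.; and White, M. 2020. Selective Dyna-style planning under limited model capacity. *ICML*.

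Addario-Berry, L.; and Maillard, P. 2020. The algorithmic hardness threshold for continuous random energy models. *Math. Stat. Learn.* 2.

Aïdékon, E. 2013. Convergence in law of the minimum of a branching random walk. *Ann. Probab.* 41.

Aldous, D. 1992. Greedy search on the binary tree with random edge-weights. *Combin. Probab. Comput.* 1.

Bérard, J.; and Gouéré, J.-B. 2010. Brunet–Derrida behavior of branching-selection particle systems on the line. *Comm. Math. Phys.* 298.

Bérard, J.; and Gouéré, J.-B. 2011. Survival probability of the branching random walk killed below a linear boundary. *Electron. J. Probab.* 16.

Biggins, J. D. 1976. The first- and last-birth problems for a multitype age-dependent branching process. *Adv. Appl. Probab.* 8.

Brunet, É.; and Derrida, B. 1997. Shift in the velocity of a front due to a cutoff. *Phys. Rev. E* 56.

Dam, T.; Panaganti, K.; Driss, B.; and Wierman, A. 2026. Online robust reinforcement learning through Monte-Carlo planning. arXiv:2609.18599.

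Fang, M.; and Zeitouni, O. 2012. Slowdown for time inhomogeneous branching Brownian motion. *J. Stat. Phys.* 149.

Gantert, N.; Hu, Y.; and Shi, Z. 2011. Asymptotics for the survival probability in a killed branching random walk. *Ann. Inst. H. Poincaré Probab. Statist.* 47.

Jiang, N. 2018. PAC reinforcement learning with an imperfect model. *AAAI*.

Jiang, N.; Kulesza, A.; Singh, S.; and Lewis, R. 2015. The dependence of effective planning horizon on model accuracy. *AAMAS*.

Karp, R. M.; and Pearl, J. 1983. Searching for an optimal path in a tree with random costs. *Artificial Intelligence* 21.

Kohankhaki, F.; Aghakasiri, K.; Zhang, H.; Wei, T.-H.; Gao, C.; and Müller, M. 2024. Monte Carlo tree search in the presence of transition uncertainty. *AAAI*. arXiv:2312.11348.

Kozlov, M. V. 1976. On the asymptotic behavior of the probability of non-extinction for critical branching processes in a random environment. *Theory Probab. Appl.* 21.

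Maillard, P.; and Zeitouni, O. 2016. Slowdown in branching Brownian motion with inhomogeneous variance. *Ann. Inst. H. Poincaré Probab. Statist.* 52.

Mallein, B. 2015. Maximal displacement of a branching random walk in time-inhomogeneous environment. *Stochastic Process. Appl.* 125.

Pemantle, R. 2009. Search cost for a nearly optimal path in a binary tree. *Ann. Appl. Probab.* 19.

Vemula, A.; Oza, Y.; Bagnell, J. A.; and Likhachev, M. 2020. Planning and execution using inaccurate models with provable guarantees. *Robotics: Science and Systems*.

## Appendix A: Comparison Functions

Rescale by setting $w(y)=W(\ell y)/\Lambda$ and $D=(\ln N)/\ell\ge\pi$. Write $\mathcal E(f,I)$ for the infimum of $\int(\phi'^2+f\phi^2)/\int\phi^2$ over test functions on an interval $I$. Then $\mathcal E(w,(0,D))=1$. The function $w$ is concave and nondecreasing, with $w(0)=0$. In this appendix, $C$ denotes constants that depend only on $\delta$ and $\alpha$.

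**Lemma 3.**

1. *We have $w(y)\le\max\{1,2y/\pi\}$ and $w'(y)\le\max\{1,1/y\}$. If $\ell\ge1$, then $\varepsilon\le2\Lambda$.*
2. *For any nondecreasing continuous $f\ge0$, any $d\in(0,\infty]$ and any $r>0$,*
$$\mathcal E(f,(0,\min\{d,r\}))\le\mathcal E(f,(0,d))+\pi^2/r^2.$$

*Proof.* (1) If $\phi(0)=0$, then $\int_0^y\phi'^2\ge(\pi/2y)^2\int_0^y\phi^2$. Hence $1\ge\min\{(\pi/2y)^2,w(y)\}$ for $y<\pi/2$, which gives $w(\pi/2)\le1$. Concavity gives the bound on $w$, and also $w'(y)\le w(y)/y$. Finally, $\Lambda\ge W(\ell)\ge\varepsilon(1-e^{-\ell})$.

(2) We use the standard localization identity. For $j\in\mathbb Z$, let $\chi_j(y)=\sin(\pi y/r-j\pi/2)$ on $[jr/2,jr/2+r]$, and let $\chi_j=0$ elsewhere. Then $\sum_j\chi_j^2=1$ and $\sum_j\chi_j'^2=\pi^2/r^2$ almost everywhere. Therefore

$$\sum_j\int\big((\chi_j\phi)'^2+f(\chi_j\phi)^2\big)=\int(\phi'^2+f\phi^2)+\frac{\pi^2}{r^2}\int\phi^2.$$

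So the quotient of some $\chi_j\phi$ exceeds that of $\phi$ by at most $\pi^2/r^2$. Translating this function left until its support starts at zero cannot increase its quotient. ∎

The first inequality in (1) follows by testing with a sine on $(0,x)$. The second follows by taking $x=\pi\ell$ and using $w(\pi)\le2$.

**Lemma 4.** *There is a positive function $\psi$ on $[-\alpha,(1+\alpha)D+\alpha]$, with locally Lipschitz second derivative, such that $|\psi'|,|\psi''|,|\psi'''|\le C\psi$ almost everywhere and*

$$\frac{\psi''(y)}{\psi(y)}\le\begin{cases}-200,&0\le y\le\sqrt\alpha,\\ (1-\delta)w(y)-(1-3\delta),&\sqrt\alpha<y\le(1+\alpha)D.\end{cases}$$

*Proof.* Let $r=\pi/\sqrt\delta$ and $\bar w=\min\{w,w(r)\}$, so that $\bar w\le r$. Lemma 3(2) gives $\mathcal E(\bar w,(0,D))\ge1-\delta$. By Sturm comparison, the solution of

$$f''=(\bar w-1+\delta)f,\qquad f(0)=0,\qquad f'(0)=1$$

is positive on $(0,D)$. Its logarithmic derivative $\rho=f'/f$ is finite there and satisfies $-1-\rho^2\le\rho'\le r-\rho^2$. Comparison with these two equations gives

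$$\rho(y)\ge\cot y\quad(y<\pi/2),\qquad|\rho(y)|\le\sqrt r+\frac1{\min\{y,D-y\}}.$$

Put $\bar y=2\alpha+(1-3\alpha)y$ and $\psi(y)=f(\bar y)^{1-\delta}$. On the stated domain, $\bar y\in[\alpha,D-\alpha]$. There $\rho$ is bounded and $\bar w$ is bounded and Lipschitz, which gives the derivative bounds. Moreover,

$$\frac{\psi''(y)}{\psi(y)}=(1-3\alpha)^2(1-\delta)\big[\bar w(\bar y)-1+\delta-\delta\rho(\bar y)^2\big].$$

For $0\le y\le\sqrt\alpha$, we have $\bar w(\bar y)\le1$ and $\rho(\bar y)\ge\cot(3\sqrt\alpha)$. For $y>\sqrt\alpha$, we have $\bar w(\bar y)\le w(y+2\alpha)\le w(y)+2\sqrt\alpha$. Both claims follow for small $\alpha$. ∎

**Lemma 5.** *Let $\beta=K/\ell$. There is a $C$-Lipschitz function $\phi:\mathbb R\to[0,C]$, vanishing outside $(\alpha,\beta)$, such that for $y\in[\alpha,\beta]$ and $|h|\le1/C$,*

$$\phi''(y)+(1+\delta-w(y))\phi(y)\ge1/C,$$

$$\phi(y+h)\ge\phi(y)+h\phi'(y)+\tfrac12h^2\phi''(y)-C|h|^3.$$

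*The derivatives are taken within $[\alpha,\beta]$ and are bounded by $C$.*

*Proof.* Let $D_0=\min\{D,2\pi/\sqrt\delta\}$, so that $\beta=(1-\alpha)D_0$. Lemma 3(2) gives $\mathcal E(w,(0,D_0))\le1+\delta/4$.

Move the minimizer $g$ to $(\alpha,\beta)$ by the affine map $y\mapsto\alpha+sy$, where $1-2\alpha\le s\le1$. Lemma 3(1) gives $w(\alpha+sy)\le w(y)+\alpha(1+y^{-2})$. With Hardy's inequality $\int g^2/y^2\le4\int g'^2$, this yields, for small $\alpha$,

$$\mu:=\mathcal E(w,(\alpha,\beta))\le\big((1-2\alpha)^{-2}+4\alpha\big)(1+\delta/4)+\alpha\le1+\delta/2.$$

Let $f\ge0$ be the corresponding eigenfunction, with $f'(\alpha)=1$. The length of the interval and the functions $w$ and $w'$ on it are bounded by $C$. Grönwall's inequality gives $1/C\le f^2+f'^2\le C$, and the equation $f''=(w-\mu)f$ then bounds $f''$ and $f'''$.

Set $\phi=f+kf^2$ on $[\alpha,\beta]$, with $k=\delta/(4\max f)$. Then

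$$\begin{aligned}\phi''+(1+\delta-w)\phi&=(1+\delta-\mu)f+2kf'^2+k(w+1+\delta-2\mu)f^2\\&\ge\tfrac\delta2f+2kf'^2-kf^2\ \ge\ k(f^2+f'^2).\end{aligned}$$

For the second claim, extend $\phi$ past each endpoint by its quadratic Taylor polynomial. Since $|\phi'|\ge1/C$ at the endpoints, this extension is nonpositive within a distance $1/C$ outside the interval, after enlarging $C$. The extension by zero dominates it there, and Taylor's theorem applies. ∎

## Appendix B: Proof of Lemma 1

Let $G(x)=e^{-x}\psi(x/\ell)/\psi(0)$. For small $\Lambda$, it is defined on $[-B-3,L+B]$, with $G(0)=1$ and $(\ln G)'=-1+O(1/\ell)$. We show by backward induction on depth that

$$\Pr(Z(s)>x)\le G(x)\qquad(0\le x\le L). \tag{3}$$

This suffices, since $\int_0^LG\le2$ and $G(L)\le N^{-1-\alpha/2}$.

The value $Y$ at a child satisfies $\Pr(Y>z)\le G(z)$ on the whole domain of $G$. This follows from the induction hypothesis (or from $Y=0$ at depth $T$), together with $G\ge1$ for $z\le0$ and $Y\le L$.

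Fix $x\in[0,L]$, put $y=x/\ell$, and condition on the data at $s$. An action with data $(X,U)$ makes $Z(s)>x$ only if

$$(1-U)Y+2U>z,\qquad z:=x+X-\lambda. \tag{4}$$

We bound the probability of (4) by $G(z)(1+F)$, with $F$ defined in two cases.

- **Case $y\le\sqrt\alpha$.** Since $Y\ge0$, (4) implies $Y>z-2U$. Also $G(z-2U)\le G(z)e^{4U}\le G(z)(1+54U)$. Take $F=54U$, so that $\tilde{\mathbb E}F\le108\Lambda$.
- **Case $y>\sqrt\alpha$.** Here $z-2=(1+o(1))x>0$, and (4) implies $Y>z+U(z-2)$. This has probability at most $G(z)e^{-(1-\delta/2)xU}$, and it is impossible if the threshold exceeds $L$. Take $F=e^{-(1-\delta/2)xU}-1$. Concavity of $W$ gives $\tilde{\mathbb E}F\le-(1-\delta/2)\Lambda w(y)$.

A union bound over the actions and the definition of $\tilde{\mathbb E}$ give

$$\frac{\Pr(Z(s)>x)}{G(x)}\le e^\lambda\,\tilde{\mathbb E}\Big[\frac{\psi(z/\ell)}{\psi(y)}(1+F)\Big].$$

The ratio inside the expectation is $1+O(1/\ell)$. Since $\tilde{\mathbb E}X=0$ and $\sigma^2/(2\ell^2)=\Lambda$, Taylor's theorem shows that the ratio has mean $1+\Lambda\psi''(y)/\psi(y)+O(\ell^{-3})$.

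In each case $F$ has constant sign. By Lemma 4, the right side is at most $e^\lambda(1-92\Lambda+o(\Lambda))$ in the first case. In the second case it is at most $e^\lambda(1-(1-3\delta)\Lambda+o(\Lambda))$. As $\lambda=(1-4\delta)\Lambda$, both bounds are at most 1. This proves (3). ∎

## Appendix C: Proof of Lemma 2

Here $\lambda=(1+\delta)\Lambda$. Call a predicted path *live* if all its debts are at most $K$. Let $q_j(x)$ be the probability that a node with debt $x$ starts a live path of length $j$. It is nonincreasing in both $x$ and $j$.

**Step 1: survival.** We claim that, for all $j$,

$$q_j(x)\ge\Lambda^4e^{\alpha\ell-x}\qquad(\alpha\ell\le x\le K). \tag{5}$$

Let $H(x)=\Lambda^2e^{\alpha\ell-x}\phi(x/\ell)$, with $H(\infty)=0$. Then $H=O(\Lambda^2)$ and $H\le q_0$.

Suppose that $H\le q_j$. Fix $x\in[\alpha\ell,K]$ and put $y=x/\ell$. Given the data at the node, the subtrees of its children are independent, so

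$$q_{j+1}(x)\ge\mathbb E\Big[1-\prod_a(1-H(x'_a))\Big]\ge(1-O(\Lambda^2))\,\mathbb E\sum_aH(x'_a).$$

Write $x'=z+J$, where $z=x+X-\lambda>0$ and $J=zU/(1-U)\in[0,\infty]$. Then

$$\mathbb E\sum_aH(x'_a)=\Lambda^2e^{\alpha\ell-x}\,e^\lambda\,\tilde{\mathbb E}\big[e^{-J}\phi((z+J)/\ell)\big].$$

Put $F=1-e^{-J}$. Since $\phi$ is Lipschitz and $Je^{-J}\le F$,

$$e^{-J}\phi((z+J)/\ell)\ge\phi(z/\ell)-F\phi(y)-O(F/\ell).$$

If $U\le\ell^{-1/2}$, then $J\le(1+o(1))xU$. Otherwise $1-e^{-xU}=1-o(1)$. In both cases $F\le(1+o(1))(1-e^{-xU})$. As $w(y)=O(1)$, it follows that $\tilde{\mathbb E}F\le\Lambda w(y)+o(\Lambda)$.

Lemma 5 gives $\tilde{\mathbb E}\phi(z/\ell)\ge\phi(y)+\Lambda\phi''(y)-o(\Lambda)$. Combining these estimates,

$$q_{j+1}(x)\ge\Lambda^2e^{\alpha\ell-x}\Big(\phi(y)+\Lambda\big[\phi''+(1+\delta-w)\phi\big](y)-o(\Lambda)\Big).$$

By Lemma 5, the expression in parentheses is at least $\phi(y)+\Lambda^2$ for small $\Lambda$. Since $H$ vanishes outside $[\alpha\ell,K]$, this proves both $H\le q_{j+1}$ and (5).

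**Step 2: a plan exists.** Call a transition *quiet* if $U\le1/\ell$. Since $\mathbb E\sum_aU_a\le e^B\varepsilon=O(\ell^{-2})$, a given transition fails to be quiet with probability $O(1/\ell)$.

Let $k=\lceil\log_b\Lambda^{-5}\rceil=O(\ln\ell)$. By Markov's inequality, with probability $1-o(1)$ at least half of the $b^k$ predicted paths of length $k$ are entirely quiet. A quiet transition increases a debt of at most $\alpha\ell$ by at most $B+2$. These paths are therefore live, and they end with debt at most $x_0+k(B+2)\le\alpha\ell$.

By (5), each of them extends independently to a live path of length $n$ with probability at least $\Lambda^4$. There are at least $\Lambda^{-5}/2$ of them, so $q_n(x_0)=1-o(1)$.

**Step 3: the plan is found within the budget.** Run the search without aborting it. When a node is about to be expanded, its subtree is unobserved and its debt is at most $K$. By (5) and monotonicity, it has conditional probability at least $\Lambda^4e^{-K}$ of starting a live path down to depth $n$.

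If it does, the search terminates inside its subtree, so the node lies on the returned plan. At most $n$ expanded nodes lie on that plan. The expected number of expansions is thus at most $n\Lambda^{-4}e^K$.

For finite $N$, this is $O(N^{1-\alpha}\ln^{12}N)=o(N)$, and Markov's inequality finishes the proof. For $N=\infty$, the search is never aborted. ∎

## Appendix D: Proofs for Section 5

**Corollary 1.** Here

$$W(x)=p-pe^{-ux}+(1-p)(1-e^{-\eta x})\le p+\eta x,$$

so $\Lambda\le p+A(\eta,N)$, which tends to zero.

For the reverse bound, $\phi(x)^2\le x\int\phi'^2$ gives $\int pe^{-ux}\phi^2\le(p/u^2)\int\phi'^2$. Thus $\Lambda\ge p+(1-o(1))\Lambda'$, where $\Lambda'$ is defined with the potential $1-e^{-\eta x}$. If $\eta=0$, we are done.

Otherwise, apply Lemma 3(2) with $r=\eta^{-1/2}$. On $(0,r)$ we have $1-e^{-\eta x}\ge(1-\sqrt\eta)\eta x$, so

$$\Lambda'\ge(1-\sqrt\eta)A(\eta,N)-O(\eta).$$

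The last term is negligible because $A(\eta,N)\ge c_0\eta^{2/3}$. Theorem 1 now applies. ∎

The table follows from

$$S\le A(\eta,N)\le S+\eta\ln N,\qquad c_0\eta^{2/3}\le A(\eta,N)\le c_0\eta^{2/3}+S,$$

where the last inequality is Lemma 3(2). In Section 5.2, we take $u=1$, $p=(1-m)\varepsilon$ and $\eta=m\varepsilon/(1-p)$. Correcting the flagged transitions leaves $W=(1-p)(1-e^{-\eta x})$, and for $m>0$ the same proof gives $\mathrm{Loss}^*\sim A(\eta,N)$.

**Corollary 2.** Under pruning, a suspect transition can only be the last move of a plan. The cost and length of a block therefore have the same law as when every suspect transition is wrong. Theorems 2 and 3 and the calculation above give the loss $(1+o(1))p$.

For the optimum, $W(x)=p(1-e^{-ux})$, so $\Lambda\le p$. By Bessel's equation, $f(x)=J_\nu(\zeta e^{-ux/2})$ solves

$$-\tfrac{\sigma^2}{2}f''+Wf=p(1-\nu^2/\zeta^2)f.$$

A solution that is positive on $(0,\infty)$ shows, by Sturm comparison, that $\Lambda\ge p(1-\nu^2/\zeta^2)$. If $\zeta\le j_0$, taking $\nu=0$ gives $\Lambda=p$.

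If $\zeta>j_0$, there is a unique $\nu>0$ with $j_\nu=\zeta$, since $j_\nu$ increases continuously to infinity. Then $f$ is positive on $(0,\infty)$, vanishes at zero and decays exponentially. Its truncations are test functions, which gives equality. Theorem 1 completes the proof. ∎

**Proposition 1.** Let $m_d$ be the least cost of a predicted path of length $d$. We use two published facts.

- The variable $m_d-\frac32\ln d$ converges in law, and $\limsup_d\Pr(m_d\le\frac32\ln d-z)\le C(1+z)e^{-z}$ for $z\ge0$ (Aïdékon 2013).
- A centered random walk with finite positive variance stays above $-k$ for $t$ steps with probability at most $C_k/\sqrt t$ (Kozlov 1976).

Let $V(s)$ be the cost of the predicted path to $s$. The sum of $e^{-V(s)}$ over predicted states of depth $t$ is a martingale of mean one. Hence $\Pr(\inf_sV(s)<-k)\le e^{-k}$. Choose $k$ so that both $e^{-k}$ and $\limsup_d\Pr(m_d>\frac32\ln d+k)$ are at most $1/8$.

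Let $V_t$ be the cost of the first $t$ steps of the cheapest path. Fix $t$ and condition on the first $t$ levels. The probability that some path through a given depth-$t$ state $s$ costs at most $\frac32\ln d+k$ has upper limit at most $C'(1+\max\{V(s),0\})e^{k-V(s)}$.

Sum this over the states with $V(s)\le c\sqrt t$ whose path costs never fall below $-k$. The weights $e^{-V(s)}$ turn the expected sum over paths into an expectation for the random walk whose steps have the law of $X$ under $\tilde{\mathbb E}$. Thus

$$\limsup_{d\to\infty}\Pr(V_t\le c\sqrt t)\le\frac14+C'e^k(1+c\sqrt t)\frac{C_k}{\sqrt t}\le\frac12$$

for small $c$ and large $t$.

The negative part of $V_t$ always has mean at most 1. So $\liminf_d\mathbb EV_t\ge c\sqrt t/2-1$ for large $t$. The time of the first error is geometric with mean $1/\varepsilon$ and independent of the costs. By Fatou's lemma, the expected cost of a block has lower limit at least $c'\varepsilon^{-1/2}$ for small $\varepsilon$. Its expected length is at most $1/\varepsilon$, and the renewal-reward theorem gives the claim. ∎
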